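# Beyond a Single Expert: Sharp Limits on Representation in Soft Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Soft Mixture of Experts (MoE) averages tokens before its experts see them, and this can destroy information. Chung, Malik, Schneider, Li and Singh proved that a Soft MoE with one Lipschitz expert and a Lipschitz head cannot approximate the norm of its input to relative error $1/20$. They left multiple experts open, and gave experimental evidence that these succeed. We prove that no number of experts succeeds in this sense. For $m$ tokens in $\mathbb R^d$, the optimal relative error with $n$ experts is $1$ when $n\le d$, is governed by a spherical covering radius when $n>d$, and tends to exactly $(\sqrt m-1)/(\sqrt m+1)$ as $n\to\infty$. We then determine what additional experts do provide. Universality on compact sets begins at exactly $d+1$ experts. Below the limiting error, the largest radius that can be handled with Lipschitz budget $\Lambda$ is $\binom{n+\Lambda}{n}^{\Theta(1)}$. On Gaussian inputs, we find the optimal mean squared error exactly whenever $m\le n^2-n+1$.

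## 1 Introduction

MoE layers let a network hold many parameters while spending little computation on each token. The Sparse MoE [3] does this by sending every token to a few experts. The Soft MoE [2] replaces that discrete choice by two rounds of averaging. Each expert receives a weighted average of the tokens, and each token receives a weighted average of the expert outputs.

Averaging makes the layer differentiable, but it may also limit what the layer can represent. Chung et al. [1] established such a limit for one expert: no Lipschitz expert and head can approximate the norm over the whole input space. In their experiments, the error on Gaussian inputs fell as experts were added, and they named a positive theorem for multiple experts as a direction for future work.

We study every number $n$ of experts and make the following contributions:

- We extend the impossibility theorem of [1] to all $n$, and replace its constant $1/20$ by the optimal constant $(\sqrt m-1)/(\sqrt m+1)$. We also give nearly matching bounds for each individual $n$.
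- We show that $d+1$ experts are necessary and sufficient for universality on compact sets. With fewer, the norm cannot be approximated on any ball, even by discontinuous experts and heads.
- We find the trade-off between the number of experts, the Lipschitz constant and the radius of the domain, up to constant factors in the logarithm of the radius.
- We bound the optimal error on Gaussian inputs from both sides, and determine it exactly when $m\le n^2-n+1$.

## 2 Problem Formulation

### 2.1 Preliminaries

Throughout, $m\ge2$ and $d,n\ge1$. The input $X\in\mathbb R^{m\times d}$ has rows (tokens) $x_1,\dots,x_m$. The router $\Phi\in\mathbb R^{d\times n}$ has columns $\phi_1,\dots,\phi_n$, and the experts are functions $f_j:\mathbb R^d\to\mathbb R^d$. The dispatch and combine weights are

$$
D_{ij}=\frac{e^{\langle\phi_j,x_i\rangle}}{\sum_{i'}e^{\langle\phi_j,x_{i'}\rangle}},\qquad
C_{ij}=\frac{e^{\langle\phi_j,x_i\rangle}}{\sum_{j'}e^{\langle\phi_{j'},x_i\rangle}}.
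$$

**Definition 1** ([1, 2]). The *slots* are $z_j=\sum_iD_{ij}x_i$. The Soft MoE output $S(X)\in\mathbb R^{m\times d}$ has $i$th row $\sum_jC_{ij}f_j(z_j)$. A *model* is a function $M=g\circ S$ with *head* $g:\mathbb R^{m\times d}\to\mathbb R$. We call it a *Lipschitz model* if $g$ and all the $f_j$ are Lipschitz.

Our target is $t(X)=\|X\|$, the Euclidean norm of the entries of $X$.

**Definition 2.** A model is *$\varepsilon$-accurate* on $\Omega$ if $|t(X)-M(X)|\le\max\{1,\varepsilon t(X)\}$ for all $X\in\Omega$.

We write $a_+=\max\{a,0\}$, and

$$
\kappa(\varepsilon)=\frac{1+\varepsilon}{1-\varepsilon},\qquad \varepsilon_m=\frac{\sqrt m-1}{\sqrt m+1},
$$

so that $\kappa(\varepsilon_m)=\sqrt m$.

### 2.2 Our Investigation

Theorem 1 of [1] states that no Lipschitz model with $n=1$ is $\frac1{20}$-accurate on $\mathbb R^{m\times d}$. Its proof uses the fact that $C$ is constant when $n=1$, so that everything passes through one slot. With more experts there are more slots, and $C$ also carries information about each individual token.

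*Q1: Do sufficiently many experts remove the failure?*

A failure on the whole space does not say how large the inputs must be before it appears, or whether random inputs reveal it.

*Q2: What do $n$ experts achieve on bounded inputs and on typical inputs?*

Section 3 answers Q1 and Section 4 answers Q2.

## 3 Representation Failure of Any Number of Experts

Let $\varepsilon^*$ be the infimum of those $\varepsilon>0$ for which some Lipschitz model with $n$ experts is $\varepsilon$-accurate on $\mathbb R^{m\times d}$. For $n\ge d+1$, let $\theta=\theta(n,d)\in[0,\pi/2)$ be the smallest angular radius with which $n$ caps cover the unit sphere of $\mathbb R^d$. That is,

$$
\cos\theta=\max_{\|u_1\|=\dots=\|u_n\|=1}\ \min_{\|x\|=1}\ \max_j\,\langle u_j,x\rangle. \tag{1}
$$

It is classical that $\theta(n,1)=0$, that $\theta(n,2)=\pi/n$, and that $\cos\theta(d+1,d)=1/d$, attained by the regular simplex [12]. Also, $\theta\to0$ as $n\to\infty$.

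**Theorem 1.**

*(a) If $n\le d$, then $\varepsilon^*=1$.*

*(b) If $n\ge d+1$, then*

$$
m+(m-1)\tan^2\theta\ \le\ \kappa(\varepsilon^*)^2\ \le\ m+m\tan^2\theta .
$$

*(c) In (b), the upper bound is an equality when $d\le2$. When $n=d+1$, we also have $\kappa(\varepsilon^*)^2\le(m-1)d^2+m^2(d+1)$.*

*In particular, $\varepsilon^*\ge\varepsilon_m$ for every $n$, and $\varepsilon^*\to\varepsilon_m$ as $n\to\infty$.*

Appendix A contains the proof. We make several remarks.

**Size of the Error.** Since $\varepsilon_m\ge\varepsilon_2>0.17$, the theorem of [1] holds for every number of experts. As $m$ grows, $\varepsilon_m$ tends to $1$, which is the error of the zero function.

**Sharpness.** Neither coefficient of $\tan^2\theta$ can be improved. The coefficient $m$ is attained when $d=2$. The coefficient $m-1$ is attained in the limit $d\to\infty$ with $n=d+1$, where $\tan^2\theta=d^2-1$.

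**The Mechanism.** On large generic inputs, each token reads from one router direction, and the slot for that direction is the most extreme token. The length of a smaller token that points the same way is then almost invisible. The upper bound in (b) is accordingly reached by linear experts followed by max pooling.

**Depth.** The lower bounds need only that $g$ and the $f_j$ have Lipschitz constants polynomial in $r$ on the ball of radius $r$. This property is preserved by sums, products and composition. So $g$ may itself be any finite stack of self-attention layers, Lipschitz feedforward layers and Soft MoE layers with Lipschitz experts.

**Choice of Norm.** Part (a) and the bound $\varepsilon^*\ge\varepsilon_m$ use only rank-one inputs. They therefore hold for the spectral norm as well.

## 4 Representation Power of Multiple Experts

### 4.1 How Many Experts Make the Layer Universal?

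**Theorem 2.**

*(a) If $n\le d$, then every model, with arbitrary experts and head, satisfies*

$$\sup_{\|X\|\le R}|t(X)-M(X)|\ge R/2\quad\text{for all }R>0.$$

*(b) If $n\ge d+1$, there is one Soft MoE with constant experts that has the following property. On any compact set, every Lipschitz function equals $g\circ S$ for some Lipschitz $g$, and every continuous function is a uniform limit of such models.*

The proof is in Appendix B. The constant $R/2$ attains the bound in (a), so up to $d$ experts do no better in the worst case than ignoring the input.

### 4.2 How Large a Domain Can They Handle?

By Theorems 1 and 2, accuracy below $\varepsilon_m$ is possible on each ball when $n>d$, but not on the whole space. We now measure its cost.

A model has *budget* $\Lambda$ if $g$ is $\Lambda$-Lipschitz and each $f_j$ is $1$-Lipschitz with $\|f_j(0)\|\le1$. The router is unrestricted. Since $S$ is linear in the experts, rescaling gives every Lipschitz model a finite budget. Let $R^*(n,\Lambda)$ be the supremum of the radii $R$ such that some model with $n$ experts and budget $\Lambda$ is $\varepsilon$-accurate on $\{\|X\|\le R\}$.

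**Theorem 3.** *Fix $0<\varepsilon<\varepsilon_m$. There is $K=K(m,d,\varepsilon)$ such that, for all integers $n,\Lambda\ge K$,*

$$
\binom{n+\Lambda}{n}^{1/K}\ \le\ R^*(n,\Lambda)\ \le\ \binom{n+\Lambda}{n}^{K}.
$$

*The upper bound holds for all integers $n,\Lambda\ge1$, with an exponent that does not depend on $d$.*

The proof is in Appendix C.

**Experts Versus Lipschitz Constant.** The law is symmetric in $n$ and $\Lambda$. With a fixed large number of experts, reaching radius $R\to\infty$ takes budget $R^{\Theta(1/n)}$. With a fixed large budget, it takes $R^{\Theta(1/\Lambda)}$ experts. If $n=\Lambda$, their common value must be of order $\log R$, and this suffices.

### 4.3 What Happens on Typical Inputs?

The experiment on the norm in [1] uses isotropic Gaussian inputs. Let $X$ have independent $\mathcal N(0,1)$ entries, and let $\mathcal E^*$ be the infimum of $\mathbb E(t(X)-M(X))^2$ over Lipschitz models with $n$ experts. For independent $A\sim\chi^2_{md-k}$ and $W\sim\chi^2_k$, put

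$$
\mathcal V(k)=\mathbb E\operatorname{Var}\big(\sqrt{A+W}\,\big|\,A\big).
$$

This is the least error in predicting the norm when $k$ entries of $X$ are hidden.

**Theorem 4.** *We have*

$$
\mathcal V\big((m-n)_+(d-n)_+\big)\ \le\ \mathcal E^*\ \le\ \mathcal V\big((m-n)_+(d-n+1)_+\big).
$$

*The lower bound holds for all measurable experts and heads, and it is an equality if $m\le n^2-n+1$. Moreover,*

$$\Big(1-\frac1{2md}\Big)\frac{k}{2md}\le\mathcal V(k)\le\frac k{2md}.$$

The proof is in Appendix D.

**Gradual Improvement.** For large $d$, the best model leaves about a fraction $(1-n/m)_+(1-n/d)_+$ of the variance of $t$ unexplained. This agrees qualitatively with the steady improvement observed in [1]. When $m\le n\le d$, the optimal average error is zero, while the optimal worst-case error is that of a constant.

## 5 Related Work

**Soft MoE.** The closest work is [1], and we know of no later extension of its theorem. We take from it the target, the notion of accuracy, and the idea of comparing large inputs whose slots behave like a maximum or a mean. Our additions are the control of the combine weights, the link to polytopes and coverings, the counting of scales, and the matching constructions.

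**Other Mixtures.** Classical mixtures of experts are universal approximators [4]. Lower bounds for Sparse MoE appear in [5, 6]. In those models the experts receive the token itself, so the loss caused by averaging tokens does not arise.

**Attention and Pooling.** A slot is an attention head with a fixed query. Lower bounds on the number of heads are proved in [7, 8, 9]. Yu et al. [7] also derive large Lipschitz constants from nearly colliding inputs. Mousavi-Hosseini et al. [9] treat a squared-norm target on Gaussian tokens. The idea that a bottleneck leaves part of a Gaussian input unseen, which drives the lower bound of Theorem 4, is present in [6, 9]. Dimension thresholds for universal sum pooling are studied in [10, 11]. These results do not cover the Soft MoE, where the same logits determine both the dispatch and the combine weights.

## 6 Discussion

**Limitations.** As in [1], we exclude input normalization and a residual connection around the first Soft MoE layer. For $d\ge3$, Theorem 1 determines $\kappa(\varepsilon^*)^2-m$ only up to a factor $m/(m-1)$. Theorem 3 does not identify the constant in the exponent, and Theorem 4 can leave a gap when $m>n^2-n+1$. Some constructions use large router weights or rapidly varying experts, and we do not claim that training finds them.

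**Conclusion.** The failure found for one expert belongs to the Soft MoE architecture at every size. Additional experts still have measurable benefits. They give universality on compact sets once $n>d$, widen the range of input scales that the layer can resolve, and reduce the error on Gaussian inputs.

## References

[1] Y. Chung, D. Malik, J. Schneider, Y. Li, A. Singh. Beyond parameter count: Implicit bias in soft mixture of experts. TMLR, 2025. arXiv:2409.00879.

[2] J. Puigcerver, C. Riquelme, B. Mustafa, N. Houlsby. From sparse to soft mixtures of experts. ICLR, 2024.

[3] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.

[4] H. D. Nguyen, L. R. Lloyd-Jones, G. J. McLachlan. A universal approximation theorem for mixture of experts models. arXiv:1602.03683.

[5] E. Boix-Adsera, P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839.

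[6] E. Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452.

[7] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662.

[8] D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243.

[9] A. Mousavi-Hosseini, C. Sanford, D. Wu, M. A. Erdogdu. When do transformers outperform feedforward and recurrent networks? A statistical perspective. arXiv:2503.11272.

[10] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML, 2019.

[11] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[12] K. Böröczky Jr. *Finite Packing and Covering.* Cambridge University Press, 2004.

[13] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40, 1934.

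[14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## A Proof of Theorem 1

For $s\in\mathbb R^k$, let $\mu_\beta(s)=\sum_is_ie^{\beta s_i}/\sum_ie^{\beta s_i}$. We use two standard estimates:

$$
\max_is_i-\frac{\log k}{\beta}\le\mu_\beta(s)\le\max_is_i\qquad(\beta>0), \tag{2}
$$

$$
|\mu_\beta(s)-\mu_0(s)|\le|\beta|a^2\qquad(s\in[0,a]^k). \tag{3}
$$

The first holds because $\beta\mu_\beta$ equals $\log\sum_ie^{\beta s_i}$ minus the entropy of the weights. The second holds because $\partial_\beta\mu_\beta$ is the variance of $s$ under the weights.

### A.1 Few Experts

**Lemma 1.** *Suppose that $n\le d$ or $\Phi=0$. For arbitrary experts and every $r>0$, there is a rank-one $X$ with $\|X\|=r$ and $S(X)=S(0)$.*

*Proof.* There is a unit vector $v$ orthogonal to all the differences $\phi_j-\phi_1$. Let $\beta$ be the common value of $\langle\phi_j,v\rangle$. For $X=sv^\top$ with $s\in\mathbb R^m$, every combine weight is $1/n$ and every slot is $\mu_\beta(s)v$.

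The sphere $\{\|s\|=r\}$ is connected, since $m\ge2$. The function $\mu_\beta$ is positive at $(r/\sqrt m)\mathbf 1$ and negative at the opposite point, so it vanishes at some $s$ on the sphere. This input has the same slots and combine weights as $0$. ∎

In this situation, an $\varepsilon$-accurate model on $\mathbb R^{m\times d}$ has $(1-\varepsilon)r\le M(0)\le1$ for all $r\ge1/\varepsilon$. Hence $\varepsilon\ge1$. The zero model is $1$-accurate, which proves (a).

### A.2 Lower Bounds for Many Experts

Let $n\ge d+1$, and let $M$ be $\varepsilon$-accurate on $\mathbb R^{m\times d}$ with $0<\varepsilon<1$. We assume only that the Lipschitz constants of the experts and head grow polynomially on balls. By the preceding paragraph, $\Phi\ne0$. Thus

$$P=\{x:\langle\phi_j,x\rangle\le1\text{ for all }j\}$$

is a polyhedron with between $1$ and $n$ facets, and $0$ lies in its interior.

**Lemma 2.** *If $x_1,\dots,x_m$ lie in one facet $F$ of $P$, and $z$ lies in their convex hull, then $\sum_i\|x_i\|^2\le\kappa(\varepsilon)^2\|z\|^2$.*

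*Proof.* By continuity, we may assume that the $x_i$ are in the relative interior of $F$, and that $z=\sum_iw_ix_i$ with positive weights summing to one.

The facet lies in $\{\langle\phi,\cdot\rangle=1\}$ for some router column $\phi$. Let $J=\{j:\phi_j=\phi\}$. For $j\notin J$, we have $\langle\phi_j,x\rangle<1$ on the relative interior of $F$. Indeed, equality at one such point would give equality on the whole hyperplane, and hence $\phi_j=\phi$.

Fix $\eta\in(0,1)$. For large $a$, put $a'=a+\sum_iw_i\log w_i$ and define two inputs:

- $X_a$ has rows $ax_i+(\log w_i)z$.
- $X_a'$ has first row $a'z$, and all its other rows equal $\eta az$.

Let $j\in J$. On $X_a$ the logits of expert $j$ are $a+\log w_i$, so its dispatch weights are $w_i$ and its slot is exactly $a'z$. On $X'_a$ its slot is $a'z+O(ae^{-(1-\eta)a})$.

For every token of either input, the combine weights are equal on $J$ and have total mass $e^{-\Omega(a)}$ outside $J$. All slots have norm $O(a)$, so all expert outputs are polynomially bounded in $a$. Every row of both outputs therefore equals

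$$
\frac1{|J|}\sum_{j\in J}f_j(a'z)+e^{-\Omega(a)}.
$$

It follows that $M(X_a)-M(X_a')\to0$. Accuracy then gives $(1-\varepsilon)\|X_a\|\le(1+\varepsilon)\|X'_a\|+o(1)$. Divide by $a$, let $a\to\infty$, and then let $\eta\to0$. ∎

Taking every $x_i=z$ gives $\kappa(\varepsilon)^2\ge m$, using only rank-one inputs. This is the lower bound in (b) for $d=1$.

Now let $d\ge2$. Applying Lemma 2 to the tokens $z,x,\dots,x$ gives

$$
1+(m-1)\|x\|^2/\|z\|^2\le\kappa(\varepsilon)^2\qquad\text{for all }x,z\text{ in a common facet}. \tag{4}
$$

So the boundary of $P$ is bounded. The complement of a large ball is connected, avoids this boundary and contains points outside $P$. Hence $P$ is bounded.

Let $z_F$ be the point of least norm in the facet $F$, and let $u_F=z_F/\|z_F\|$. Convexity gives $\langle u_F,x\rangle\ge\|z_F\|$ on $F$. There are at most $n$ facets, so by (1) some unit vector $v$ has $\langle u_F,v\rangle\le\cos\theta$ for all $F$. The ray through $v$ meets some facet $F$ at a point $x$, and then $\|z_F\|\le\|x\|\cos\theta$. By (4),

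$$
\kappa(\varepsilon)^2\ge1+\frac{m-1}{\cos^2\theta}=m+(m-1)\tan^2\theta .
$$

For $d=2$ we can do better. Some edge of the polygon $P$ subtends an angle $2\alpha\in[2\pi/n,\pi)$ at the origin. Let its endpoints have norms $r_1\ge r_2$. The angle bisector meets this edge at a point $z$ with

$$\|z\|=\frac{2r_1r_2}{r_1+r_2}\cos\alpha\le\frac{r_1+r_2}2\cos\frac\pi n.$$

Apply Lemma 2 with $m-1$ copies of the first endpoint and one copy of the second. Since $(m-1)r_1^2+r_2^2\ge m\left(\frac{r_1+r_2}2\right)^2$, we get $\kappa(\varepsilon)^2\ge m/\cos^2(\pi/n)=m+m\tan^2\theta$.

### A.3 Upper Bounds

Let $u_1,\dots,u_n$ attain (1), and take $\phi_j=\beta u_j$ with $\beta>0$. Put

$$
h=\max_{i,j}\langle u_j,x_i\rangle,\qquad H=\max_iS(X)_{i1},\qquad\delta=\frac{\log(mn)}\beta .
$$

It suffices to find Lipschitz experts such that, for all $\beta$ and $X$,

$$
H\le t\le\kappa_0(H+\delta). \tag{5}
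$$

To see this, define $\varepsilon_0$ by $\kappa(\varepsilon_0)=\kappa_0$. The Lipschitz model $M=(1+\varepsilon_0)H$ has $|t-M|\le\varepsilon_0t+2\delta$. For $\varepsilon>\varepsilon_0$, this is at most $\max\{1,\varepsilon t\}$ once $2\delta\le1-\varepsilon_0/\varepsilon$. Hence $\kappa(\varepsilon^*)\le\kappa_0$.

For (b), take $f_j(z)=\langle u_j,z\rangle e_1$. By (2), for all $i$ and $j$,

$$\langle u_j,x_i\rangle-\frac{\log m}\beta\le\langle u_j,z_j\rangle\le h.$$

Applying (2) once more, to the combine weights of a token attaining $h$, gives $h-\delta\le H\le h$. Also $t\cos\theta/\sqrt m\le h\le t$. Thus (5) holds with $\kappa_0^2=m/\cos^2\theta=m+m\tan^2\theta$.

For $n=d+1$, let the $u_j$ form a regular simplex, and take $f_j(z)=\|z\|e_1$. Then $H\le t$ and $H\ge\min_j\|z_j\|$. We still have $H\ge h-\delta$, because $\|z_j\|\ge\langle u_j,z_j\rangle$.

The affine map $p(x)=(h-\langle u_j,x\rangle)_{j\le d+1}$ is entrywise nonnegative on the tokens. Since $\sum_ju_j=0$ and $\sum_ju_ju_j^\top=\frac{d+1}dI$, it satisfies

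$$\|p(x)\|^2=\tfrac{d+1}d\left(dh^2+\|x\|^2\right).$$

Each slot $z_j$ gives weight at least $1/m$ to some token $x$, so $p(x)\le m\,p(z_j)$ entrywise. Hence $\|x\|^2\le m^2(dh^2+\|z_j\|^2)$. The other $m-1$ tokens have norm at most $h/\cos\theta=dh$. Choosing the shortest slot gives (5) with $\kappa_0^2=(m-1)d^2+m^2(d+1)$. ∎

## B Proof of Theorem 2

For (a), Lemma 1 gives inputs of norms $0$ and $R$ with the same output. The model errs by at least $R/2$ on one of them.

For (b), let $\phi_j=e_j$ for $j\le d$ and $\phi_j=0$ for $j>d$, and let $f_j\equiv\phi_j$. Then $S$ acts on each row by

$$
x\mapsto y,\qquad y_j=\frac{e^{x_j}}{n-d+\sum_{l\le d}e^{x_l}},\qquad\text{with inverse}\qquad x_j=\log\frac{(n-d)y_j}{1-\sum_ly_l}. \tag{6}
$$

So $S$ is a diffeomorphism onto an open set. If $\psi$ is Lipschitz on a compact set $\Omega$, then $\psi\circ S^{-1}$ is Lipschitz on $S(\Omega)$. A real Lipschitz function on any subset extends to a Lipschitz function on the whole space [13], and this gives $g$. Finally, Lipschitz functions are dense in $C(\Omega)$. ∎

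## C Proof of Theorem 3

Write

$$\mathcal B=\log\binom{n+\Lambda}n=\sum_{j=1}^n\log(1+\Lambda/j).$$

For a finite sequence of numbers $\gamma_j\ge0$, put $Z(s)=\sum_je^{-\gamma_js}$ and $p_j(s)=e^{-\gamma_js}/Z(s)$.

### C.1 The Upper Bound on the Radius

Here constants depend only on $m$ and $\varepsilon$. Suppose that a model of budget $\Lambda$ is $\varepsilon$-accurate on the ball of radius $R$. We show that its router must be sensitive at every scale up to $R$, and then we count the scales at which this is possible.

**Test inputs.** Let $\sigma=(1,\eta,\dots,\eta)\in\mathbb R^m$, and let $\bar\sigma$ be its mean. As $\eta\to0$, both $\|\sigma\|/\|\bar\sigma\mathbf1\|$ and $\|\mathbf 1\|/\|\sigma\|$ tend to $\sqrt m>\kappa(\varepsilon)$. So we can fix $\eta,\rho\in(0,1)$ with

$$
(1-\varepsilon)\|\sigma\|-(1+\varepsilon)\|\bar\sigma\mathbf1\|\ge\rho,\qquad(1-\varepsilon)\|\mathbf1\|-(1+\varepsilon)\|\sigma\|\ge\rho .
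$$

Fix a unit vector $v$. For $a\in I=[\sqrt m/\varepsilon,\,R/\sqrt m]$, accuracy and the budget imply

$$
\|S(a\sigma v^\top)-S(a\sigma'v^\top)\|\ge\rho a/\Lambda\qquad\text{for both }\sigma'=\bar\sigma\mathbf1\text{ and }\sigma'=\mathbf1. \tag{7}
$$

Let $b_j=\langle\phi_j,v\rangle$. After reordering the experts and possibly negating $v$, we have $b:=b_1\ge\dots\ge b_n\ge-b$. Put $\gamma_j=b-b_j$. The token $sv$ has combine weights $p_j(s)$. For $s\ge0$ these are nonincreasing in $j$, so $p_j(s)\le1/j$.

**Blind scales.** Set

$$
\tau=\frac{\rho}{2\sqrt m\,(m+12)\Lambda},\qquad q(a)=\sum_jp_j(\eta a)\min\{1,\gamma_ja\}.
$$

Call $a$ *blind* if $q(a)\le\tau$ and $ba\notin(\tau,1+1/\tau)$. We claim that $I$ contains no blind scale.

Suppose that $a\in I$ is blind. Since $Z$ is nonincreasing, every $s\in[\eta a,a]$ satisfies

$$p_j(s)\ge p_j(\eta a)e^{-\gamma_ja}\ge p_j(\eta a)\big(1-\min\{1,\gamma_ja\}\big).$$

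Hence $\|p(s)-p(\eta a)\|_1\le2\tau$. All tokens of the test inputs have the form $sv$ with $s\in[\eta a,a]$, and all expert outputs have norm at most $1+a\le2a$. So for each test input $X$, every row of $S(X)$ is within $4\tau a$ of

$$y(X)=\sum_jp_j(\eta a)f_j(z_j(X)).$$

Now consider an expert with $\gamma_ja<1$, and compare its slots on $a\sigma v^\top$ and $a\sigma'v^\top$.

- If $ba\le\tau$, choose $\sigma'=\bar\sigma\mathbf 1$. By (3), the slots differ by at most $|b_j|a^2\le\tau a$.
- If $ba\ge1+1/\tau$, choose $\sigma'=\mathbf1$. Then $b_ja\ge1/\tau$, and by (2) the slots differ by at most $\tau a\log m$.

The remaining experts have total weight at most $q(a)\le\tau$ under $p(\eta a)$. So the two values of $y$ differ by at most $m\tau a+4\tau a$. The left side of (7) is then at most $\sqrt m(m+12)\tau a=\rho a/(2\Lambda)$. This contradiction proves the claim.

**Counting scales.** We bound the measure of the scales that are not blind, with respect to $da/a$ on $(0,\infty)$.

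First, the condition $ba\in(\tau,1+1/\tau)$ holds on a set of measure $O(\log(1+\Lambda))$.

Second, $Z$ is nonincreasing, with $Z(0)=n$ and $Z(\infty)\ge1$. Frullani's identity gives

$$
\int_0^\infty\log\frac{Z(s)}{Z(2s)}\,\frac{ds}s=\log2\cdot\log\frac{Z(0)}{Z(\infty)}\le\log2\cdot\log n .
$$

So $Z(\eta a/2)>2Z(\eta a)$ holds on a set of measure at most $\log n$.

Outside this second set,

$$p_j(\eta a)\le2e^{-\eta\gamma_ja/2}p_j(\eta a/2)\le\frac2je^{-\eta\gamma_ja/2}.$$

Let $\omega(y)=\min\{y,1/y\}$, with $\omega(0)=0$. We have $e^{-\eta y/2}\min\{1,y\}\le2\omega(y)/\eta$. With $T=4/(\eta\tau)$, the inequality $q(a)>\tau$ therefore implies

$$
\sum_j\min\Big\{1,\frac Tj\,\omega(\gamma_ja)\Big\}\ge1. \tag{8}
$$

For $w,\gamma>0$, the bound $\min\{1,u\}\le2u/(1+u)$ gives

$$
\int_0^\infty\min\{1,w\,\omega(\gamma a)\}\frac{da}a=2\int_0^1\min\{1,wy\}\frac{dy}y\le4\log(1+w).
$$

Thus (8) holds on a set of measure at most $4\sum_j\log(1+T/j)\le4(T/\Lambda)\mathcal B$. The ratio $T/\Lambda\ge1$ is a constant.

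Each of $\log n$, $\log(1+\Lambda)$ and $\log 2$ is at most $\mathcal B$. Hence $I$ has measure $O(\mathcal B)$, which means that $\log R=O(\mathcal B)$.

### C.2 A One-Dimensional Construction

The next lemma recovers a token $s$ from its combine weights, when the experts know only an upper bound $r$ on it.

**Lemma 3.** *Let $0<\delta<1/4$, $k_0=\lceil4/\delta^3\rceil$, $\lambda\ge k_0$ and $N>k_0$. Put*

$$R_1=\frac\delta2\prod_{j=k_0}^{N-1}\Big(1+\frac\lambda j\Big).$$

*There are $\gamma_1,\dots,\gamma_N\in(0,2]$ and $(24\lambda/\delta)$-Lipschitz functions $F_j:\mathbb R\to\mathbb R$ with $F_j(0)=0$ such that*

$$
\Big|\sum_{j=1}^Np_j(s)F_j(r)-s\Big|\le8\delta r+\delta\qquad\text{for }0\le s\le r\le R_1/4 .
$$

*Proof.* Assume $R_1\ge2\delta$, since otherwise $F_j=0$ works. Define the sequence by $\gamma_N=2$ and $\gamma_{j+1}=(1+\lambda/j)\gamma_j$ for $j\ge1$. Then $R_1=\delta/\gamma_{k_0}$. The identities

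$$
j\gamma_{j+1}-(j-1)\gamma_j=(\lambda+1)\gamma_j,\qquad\frac{j+\lambda-1}{\gamma_j}-\frac{j+\lambda}{\gamma_{j+1}}=\frac{\lambda-1}{\gamma_j}
$$

telescope to

$$
\Gamma_k:=\sum_{j\le k}\gamma_j=\frac{k\gamma_{k+1}}{\lambda+1},\qquad\sum_{j=k+1}^N\frac1{\gamma_j}\le\frac{k+\lambda}{(\lambda-1)\gamma_{k+1}}. \tag{9}
$$

**One scale.** Fix $r\in[\delta,R_1]$, and choose $k$ with $\gamma_kr\le\delta<\gamma_{k+1}r$. Then $k_0\le k<N$. For $0\le s\le r$ we have $Z(s)\ge ke^{-\delta}$.

Note that $\frac{k+\lambda}{k(\lambda-1)}\le\frac2\lambda+\frac2k\le\delta^3$. For $\delta r\le s\le r$ we have $\gamma_{k+1}s\ge\delta^2$, so (9) gives

$$
Z(s)\le k+\sum_{j=k+1}^N\frac1{\gamma_js}\le(1+\delta)k .
$$

Let $\ell=\lfloor k/2\rfloor$. By (9), $\Gamma_{j+1}/\Gamma_j=1+(\lambda+1)/j$, so $\Gamma_k/\Gamma_{k-\ell}\ge1+\ell\lambda/k\ge4$. Therefore

$$
G:=\sum_{j\le\ell}(\gamma_{j+k-\ell}-\gamma_j)\ \ge\ \Gamma_k-2\Gamma_{k-\ell}\ \ge\ \frac{\Gamma_k}2\ \ge\ \frac{k\delta}{4\lambda r}.
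$$

Define $\alpha_j(r)$ to be $k/G$ for $j\le\ell$, to be $-k/G$ for $k-\ell<j\le k$, and to be zero otherwise. Then $|\alpha_j(r)|\le4\lambda r/\delta$.

Pair the index $j\le\ell$ with $j+k-\ell$. For $0\le s\le r$, the mean value theorem gives

$$e^{-\delta}ks\le\sum_j\alpha_j(r)e^{-\gamma_js}\le ks.$$

Dividing by $Z(s)$, we see that $\sum_jp_j(s)\alpha_j(r)$ lies in $[0,e^\delta s]$, and is at least $e^{-2\delta}s$ if $s\ge\delta r$. In both cases,

$$
\Big|\sum_jp_j(s)\alpha_j(r)-s\Big|\le2\delta r\qquad(0\le s\le r). \tag{10}
$$

**All scales.** Let $r_i=2^i\delta$ for $0\le i\le L$, where $L$ is the largest integer with $2r_L\le R_1$. Then $r_L>R_1/4$. Set $F_j(0)=0$ and $F_j(r_i)=\alpha_j(2r_i)$. Interpolate linearly, and extend by constants outside $[0,r_L]$. Since $|F_j(r_i)|\le8\lambda r_i/\delta$, all slopes have absolute value at most $24\lambda/\delta$.

For $r\in[r_i,r_{i+1}]$, the vector $F(r)$ is a convex combination of $\alpha(2r_i)$ and $\alpha(4r_i)$. By (10), the error is at most $8\delta r$. For $r\le\delta$, it is a convex combination of $0$ and $\alpha(2\delta)$, and the error is at most $\delta$. ∎

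### C.3 The Lower Bound on the Radius

Put $\delta=\varepsilon/(18\sqrt m)$. Choose $Q=Q(d,\delta)$ unit vectors $u_l$ such that

$$h(x):=\max_l\langle u_l,x\rangle\ge(1-\delta)\|x\|\quad\text{for all }x.$$

For large $n$ and $\Lambda$, Lemma 3 applies with $N=\lfloor n/Q\rfloor$ and $\lambda=\delta\Lambda/24$. Let $R=R_1/4$. Use $Q$ groups of $N$ experts, with

$$
\phi_{lj}=(\beta-\gamma_j)u_l,\qquad f_{lj}(z)=\frac{F_j(\langle u_l,z\rangle)}\Lambda e_1,\qquad g(Y)=\Lambda\|Y\| .
$$

Any leftover experts have zero router column and zero output, and we treat them as a group with $u_l=0$. This model has budget $\Lambda$.

We now let $\beta\to\infty$ with everything else fixed. All limits below are uniform over $\|X\|\le R$. Fix a token $x$ of $X$, and let $s_l=\langle u_l,x\rangle$ and $r_l=\max_i\langle u_l,x_i\rangle$. Then $-R\le s_l\le r_l\le t(X)$.

By (2), $\langle u_l,z_{lj}\rangle\to r_l$. Conditionally on group $l$, the combine weights of $x$ are $p_j(s_l)$. So the first coordinate of the conditional output of group $l$, multiplied by $\Lambda$, is bounded and tends to

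$$y_l=\sum_jp_j(s_l)F_j(r_l).$$

For the leftover group, $y_l=s_l=0$. By Lemma 3 and uniform continuity, there is $\zeta\in(0,\delta)$ such that

$$|y_l-s_l|\le8\delta\,t(X)+2\delta\qquad\text{whenever }s_l\ge-\zeta.$$

For negative $s_l$, this follows by comparing $(s_l,r_l)$ with $(0,(r_l)_+)$.

The total weight of group $l$ is proportional to $e^{\beta s_l}$, times a factor bounded above and below independently of $\beta$. Hence the groups with $s_l<h(x)-\zeta$ have total weight tending to zero. All other groups have $s_l\ge-\zeta$. For large $\beta$, we conclude that

$$
\big|\Lambda S(X)_{i1}-\|x_i\|\big|\le9\delta\,t(X)+4\delta\qquad\text{for every }i.
$$

The other columns of $S(X)$ vanish, so

$$|M-t|\le\sqrt m\,(9\delta t+4\delta)\le\frac{\varepsilon t+1}2\le\max\{1,\varepsilon t\}.$$

It remains to estimate $R$. We use the inequality $j+k_0-1\le k_0j$, the concavity of $\log(1+\cdot)$, and the fact that the terms of $\mathcal B$ decrease. They give

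$$
\log R=\log\frac\delta8+\sum_{j=1}^{N-k_0}\log\Big(1+\frac\lambda{j+k_0-1}\Big)\ \ge\ \log\frac\delta8+\frac{\delta}{24k_0}\cdot\frac{N-k_0}n\,\mathcal B .
$$

For large $n$ we have $(N-k_0)/n\ge1/(2Q)$, and $\mathcal B\to\infty$ as $n,\Lambda\to\infty$. Thus $\log R\ge\mathcal B/K$ for all $n,\Lambda\ge K$, if $K$ is large enough. ∎

## D Proof of Theorem 4

We use the following observation repeatedly. Split $X=[U\ V]$, where $U$ has $r$ columns. Let $\Pi$ be an orthogonal projection of $\mathbb R^m$ that depends measurably on $U$ and almost surely has rank $\ell$. Given $U$, the matrices $\Pi V$ and $(I-\Pi)V$ are independent standard Gaussians on their respective subspaces. Put

$$
A=\|U\|^2+\|\Pi V\|^2,\qquad W=\|(I-\Pi)V\|^2,\qquad k=(m-\ell)(d-r).
$$

Then $A\sim\chi^2_{md-k}$, the variable $W\sim\chi^2_k$ is independent of $(U,\Pi V)$, and $t=\sqrt{A+W}$. Therefore

$$
\text{the best predictor of }t\text{ from }(U,\Pi V)\text{ has mean squared error }\mathcal V(k). \tag{11}
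$$

Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on Euclidean space. For the upper bounds, it is therefore enough to construct measurable heads.

### D.1 The Lower Bound

We may assume that $n<\min\{m,d\}$. Rotate coordinates so that every $\phi_j$ lies in the span of $e_1,\dots,e_n$, and take $r=n$. Then $C$ and $D$ depend only on $U$. Let $\Pi$ have rank $n$ and a range containing the columns of $D$. The slots are functions of $(U,\Pi V)$, and hence so is $M(X)$. Now apply (11).

### D.2 The Upper Bound

Let $r=\min\{n-1,m-1,d\}$. Take $\phi_j=e_j$ for $j\le r$ and $\phi_j=0$ otherwise. Use the affine experts

$$f_j(z)=\phi_j+(0,\dots,0,z_{r+1},\dots,z_d).$$

As in (6), the first $r$ columns of $S(X)$ determine $U$. The remaining columns equal $CD^\top V$.

Let $E$ be the entrywise exponential of $X\Phi$, and let $\Pi$ project onto its column space. Almost surely, $E$ has rank $r+1$. We have $CD^\top=\Delta_1E\Delta_2E^\top$ with positive diagonal matrices $\Delta_1,\Delta_2$, so $CD^\top$ and $\Pi$ have the same kernel. Thus $S(X)$ determines $(U,\Pi V)$. Now apply (11), noting that

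$$(m-r-1)(d-r)=(m-n)_+(d-n+1)_+.$$

### D.3 The Case of Equality

Let $m\le n^2-n+1$. If $n>\min\{m,d\}$, both bounds are zero. So assume $n\le\min\{m,d\}$. Take $\phi_j=e_j$ for all $j$, and $r=n$.

**The combine weights and slots determine $U$.** The matrix $C$ reveals the differences $u_{ij}=X_{ij}-X_{in}$ for $j\le n$. The slots reveal $\bar u_{jl}=\sum_iD_{ij}u_{il}$. Let $w_i=e^{X_{in}}$. Column $j$ of $D$ is proportional to $(w_ie^{u_{ij}})_i$, so

$$
\sum_{i=1}^mw_i\,e^{u_{ij}}(u_{il}-\bar u_{jl})=0\qquad(j\le n,\ l<n). \tag{12}
$$

This is a linear system for $w$ with known coefficients. We claim that it almost surely has rank at least $m-1$. The coefficients are real analytic in $U$, so it suffices to find one $U$ with this property.

On the space $\{u\in\mathbb R^n:u_n=0\}$, the $n(n-1)$ functions $e^{u_j}u_l$ with $j\le n$ and $l<n$ are linearly independent. Since $m-1\le n(n-1)$, we can choose the first $m-1$ rows of $(u_{ij})$ so that their evaluation vectors are linearly independent. Set the last row to zero, and let $X_{mn}\to\infty$ with these differences and the other tokens fixed. Then $\bar u_{jl}\to0$, so the first $m-1$ columns of (12) converge to the independent evaluation vectors. This proves the claim.

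Almost surely, then, $w$ is determined up to a scalar. This determines $D$, and it determines the numbers $X_{in}$ up to a common shift. The slot coordinate $\sum_iD_{i1}X_{in}$ fixes that shift.

Hence $(C,D^\top X)$ determines $(U,\Pi V)$, where $\Pi$ projects onto the column space of $D$. This space almost surely has dimension $n$. By (11), there are bounded Lipschitz functions $\Psi(C,D^\top X)$ whose error is arbitrarily close to $\mathcal V((m-n)(d-n))$.

**Passing this information to the head.** Fix such a $\Psi$ and a number $\delta>0$. By inner regularity, there are finitely many disjoint compact sets $Q_a\subset\mathbb R^d$ of diameter at most $\delta$ whose union contains all the slots with probability at least $1-\delta$.

Choose points $y_{ja}\in\mathbb R^d$ such that any $n+1$ or fewer of them are affinely independent. This is possible because $n\le d$. Let $f_j$ be a Lipschitz function that equals $y_{ja}$ on $Q_a$.

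Suppose that $z_j\in Q_{a_j}$ for each $j$. Almost surely $C$ has rank $n$, so the rows of $S(X)$ have the same affine hull as $y_{1a_1},\dots,y_{na_n}$. This hull contains no other point $y_{ja}$. So $S(X)$ determines $a_1,\dots,a_n$. It then determines $C$, whose rows are barycentric coordinates.

A measurable head can thus recover $C$ exactly and each slot to within $\delta$, and evaluate $\Psi$ on the result. Let it return zero where this decoding is undefined. Since $\Psi$ is bounded and Lipschitz, the resulting models converge to $\Psi(C,D^\top X)$ in $L^2$ as $\delta\to0$. This proves equality.

### D.4 Estimating $\mathcal V(k)$

Let $N=md$ and $1\le k\le N$. The Poincaré inequality for the gamma distribution [14] states that $\operatorname{Var}\psi(W)\le2\,\mathbb E[W\psi'(W)^2]$ for $W\sim\chi^2_k$. Applying it conditionally on $A$ gives

$$\mathcal V(k)\le\frac12\,\mathbb E\frac{W}{A+W}=\frac k{2N}.$$

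The case $k=N$ shows that $\operatorname{Var}t\le\frac12$, so $(\mathbb Et)^2\ge N-\frac12$.

For the lower bound, $W/t^2$ is independent of $t$ and has mean $k/N$. Also $\mathbb Et^3=(N+1)\mathbb Et$. Since $W$ is independent of $A$,

$$
\mathbb E\big[(t-\mathbb E[t\mid A])(W-k)\big]=\operatorname{Cov}(t,W)=\frac kN\,\mathbb Et .
$$

By the Cauchy–Schwarz inequality and $\operatorname{Var}W=2k$,

$$
\mathcal V(k)\ge\frac{k(\mathbb Et)^2}{2N^2}\ge\Big(1-\frac1{2N}\Big)\frac k{2N}.\qquad∎
$$
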